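\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\dd}{\,\mathrm{d}}

\title{Frank copula minimizes information under fixed Kendall's $\tau$:\\ a proof from Gibbs' inequality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Frank copula is a standard model of bivariate dependence. Sukeda and Sei identified it with the minimum information copula under fixed Kendall's $\tau$ (MICK), and the same optimization problem has been solved in the theory of random permutations. We give a short proof of this result. Differentiating the defining equation of the Frank copula once in each variable attaches a probability density $q$ to every copula density $p$. Up to a constant, the Lagrangian of the problem is the Kullback--Leibler divergence of $p$ from $q$. Existence, uniqueness and global optimality then follow together from Gibbs' inequality, with no smoothness or positivity assumption on $p$.
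\end{abstract}

\section{Introduction}

A copula describes the dependence between random variables separately from their marginal laws. One of the most familiar families is due to Frank~\cite{frank}, who found it while studying associative functions. We use its definition in multiplicative form.

\begin{definition}[Frank copula]
For $\theta\in\mathbb{R}$, let $a(t)=\int_0^t e^{-\theta s}\dd s$. The Frank copula $C_\theta$ is determined by
\begin{equation}\label{eq:frank}
a\bigl(C_\theta(u,v)\bigr)=\frac{a(u)\,a(v)}{a(1)},\qquad (u,v)\in[0,1]^2.
\end{equation}
\end{definition}

\noindent Since $\theta a(t)=1-e^{-\theta t}$, this is the usual formula
$$C_\theta(u,v)=-\frac1\theta\log\left(1+\frac{(e^{-\theta u}-1)(e^{-\theta v}-1)}{e^{-\theta}-1}\right)$$
when $\theta\neq0$, and it gives $C_0(u,v)=uv$.

A minimum information copula is instead specified by an optimization problem: it has the largest entropy among the copulas that meet given constraints. Linear constraints, such as a fixed Spearman's $\rho$, lead to convex problems~\cite{mb,bw}. Fixing Kendall's $\tau$ leads to a non-convex problem, whose solution is called MICK~\cite{ss23}. Sukeda and Sei~\cite{ss24} showed that MICK is the Frank copula. They assume that a minimizer exists, derive the Liouville equation from the Lagrange condition, and impose the copula conditions on the general solution of that equation~\cite{crowdy}.

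The problem also arises for large permutations, where copulas are called permutons and the Frank copula is the limit of the Mallows model; see the survey~\cite{bfw}. Starr~\cite{starr} obtained a minimizer from mean-field theory and identified it through a Cauchy problem for the Liouville equation. Starr and Walters~\cite{sw} proved uniqueness using large deviations and a division of the square into four rectangles. The shortest earlier route that we know, and the closest to ours, is that of Kenyon, Kr\'al', Radin and Winkler~\cite{kkrw}. They transform a permuton into a family of insertion measures, express the entropy in the new variables, take these measures to be truncated exponentials, and solve a differential equation to transform back.

The theorem is therefore known, and our contribution is the proof. It follows the textbook argument for maximum entropy distributions~\cite[Chapter~12]{ct}, which compares a competitor $p$ with a fixed density by Gibbs' inequality. Here the comparison density depends on $p$. It is read off from \eqref{eq:frank}, and to our knowledge it has not been used before. Section~2 contains the whole proof. Section~3 checks it against known formulas, and Section~4 compares it with the earlier arguments.

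\section{Frank copula is the unique MICK}

In this section we prove that MICK has the Frank density
\begin{equation}\label{eq:density}
c_\theta(u,v)=\frac{\partial^2}{\partial u\partial v}C_\theta(u,v)=\frac{e^{\theta(2C_\theta(u,v)-u-v)}}{a(1)}.
\end{equation}
We first construct, for each copula density $p$, a density $q$ that equals $p$ only in the Frank case. We then show that $\iint p\log q$ depends on $p$ only through Kendall's $\tau$. Gibbs' inequality completes the argument.

A \emph{copula density} is a measurable function $p\ge0$ on $[0,1]^2$ with uniform marginals. Densities that agree almost everywhere (a.e.) are identified, $\iint$ denotes integration over $[0,1]^2$, and $0\log0=0$. We write $P$ for the distribution function of $p$. It is Lipschitz, and its partial derivatives are, a.e.,
$$P_u(u,v)=\int_0^v p(u,t)\dd t,\qquad P_v(u,v)=\int_0^u p(s,v)\dd s.$$
Adding the masses of the four quadrants at $(u,v)$ with signs gives
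\begin{equation}\label{eq:sign}
\iint \operatorname{sgn}(u-\tilde u)\operatorname{sgn}(v-\tilde v)\,p(\tilde u,\tilde v)\dd\tilde u\dd\tilde v=4P(u,v)-2u-2v+1.
\end{equation}
Kendall's $\tau$ is the mean of \eqref{eq:sign} under $p$, that is, $\tau(p)=4\iint Pp-1$. MICK is the solution of the following problem over copula densities:
\begin{equation}\label{eq:mick}
\text{minimize}\quad I(p)=\iint p\log p\qquad\text{s.t.}\quad \tau(p)=\tau.
\end{equation}
In \cite{ss24}, $p$ is also required to be positive and $C^2$. Since $c_\theta$ has both properties, our result covers that version too.

Fix $\theta\in\mathbb{R}$ and a copula density $p$. Differentiating \eqref{eq:frank} in $v$ gives $\partial_vC_\theta=e^{\theta(C_\theta-v)}a(u)/a(1)$. We replace $C_\theta$ by $P$ on the right and differentiate in $u$, defining
\begin{equation}\label{eq:q}
q(u,v)=\frac{\partial}{\partial u}\left[\frac{a(u)}{a(1)}\,e^{\theta(P-v)}\right]
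=\frac{e^{\theta(P-v)}}{a(1)}\Bigl\{P_u+(1-P_u)e^{-\theta u}\Bigr\}.
\end{equation}
The second equality uses $\theta a(u)=1-e^{-\theta u}$. Since $0\le P_u\le1$ a.e., the factor in braces lies between $1$ and $e^{-\theta u}$. Hence $q$ is positive and $\log q$ is bounded.

\begin{lemma}\label{lem:q}
The function $q$ is a probability density, and $p=q$ if and only if $P=C_\theta$.
\end{lemma}
\begin{proof}
The square bracket in \eqref{eq:q} is Lipschitz. It equals $0$ at $u=0$, and it equals $1$ at $u=1$ because $P(1,v)=v$. Hence $\iint q=1$. Moreover,
$$p=q\ \text{ a.e.}\iff P_v=\frac{a(u)}{a(1)}\,e^{\theta(P-v)}\ \text{ a.e.}\iff a(P)=\frac{a(u)a(v)}{a(1)}.$$
Indeed, the two sides of the middle equation vanish at $u=0$ and have $u$-derivatives $p$ and $q$. The two sides of the last equation vanish at $v=0$, and their $v$-derivatives are the two sides of the middle equation multiplied by $e^{-\theta P}$. Each of these functions is absolutely continuous in the variable concerned, so both equivalences hold. The last equation is the definition \eqref{eq:frank}.
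\end{proof}

The next lemma uses the fact that a continuous conditional distribution function, evaluated at the random point, is uniformly distributed. The same fact underlies the entropy computation in \cite[Lemma~12]{kkrw}.

\begin{lemma}\label{lem:cross}
There is a finite constant $k(\theta)$, independent of $p$, such that
$$\iint p\log q=\frac\theta4\,\tau(p)+k(\theta).$$
\end{lemma}
\begin{proof}
Put $h(u,t)=\log\{t+(1-t)e^{-\theta u}\}$, which is continuous on $[0,1]^2$. By \eqref{eq:q},
$$\log q=\theta P-\theta v-\log a(1)+h(u,P_u).$$
Under $p$, the mean of $P$ is $(\tau(p)+1)/4$ and the mean of $v$ is $1/2$. For a.e.\ $u$, the function $v\mapsto P_u(u,v)$ is absolutely continuous, runs from $0$ to $1$, and has derivative $p(u,v)$. The chain rule, applied to a primitive of $h(u,\cdot)$, gives
$$\int_0^1h(u,P_u)\,p\dd v=\int_0^1h(u,t)\dd t.$$
The claim follows with $k(\theta)=-\theta/4-\log a(1)+\iint h$.
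\end{proof}

The two lemmas give the main result.

\begin{theorem}\label{thm:main}
Let $\theta\in\mathbb{R}$. The Frank density $c_\theta$ is the unique minimizer of $I(p)-\frac\theta4\tau(p)$ among all copula densities. In particular, MICK with $\tau=\tau(c_\theta)$ exists, is unique, and is the Frank copula $C_\theta$. Its Lagrange multiplier $\lambda$ satisfies $8\lambda=2\theta$.
\end{theorem}
\begin{proof}
For $x\ge0$ and $y>0$ we have $x\log(x/y)\ge x-y$, with equality if and only if $x=y$. By Lemmas~\ref{lem:cross} and~\ref{lem:q},
\begin{equation}\label{eq:main}
I(p)-\frac\theta4\,\tau(p)-k(\theta)=\iint p\log\frac pq\ \ge\ \iint(p-q)=0,
\end{equation}
where $I(p)=+\infty$ is allowed. Equality holds exactly when $p=q$, that is, when $P=C_\theta$. This proves the first assertion. Restricting to densities with $\tau(p)=\tau(c_\theta)$ proves the second.

Thus $c_\theta$ minimizes the Lagrangian $I(p)-\lambda\tau(p)$ for $\lambda=\theta/4$. No other multiplier is possible. By \eqref{eq:sign}, the Lagrange condition, with multipliers $\alpha,\beta$ for the marginals, reads
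$$\log p+1-2\lambda(4P-2u-2v+1)=\alpha(u)+\beta(v).$$
By \eqref{eq:density}, $c_\theta$ satisfies it for some $\alpha,\beta$ exactly when $(2\theta-8\lambda)C_\theta$ is a function of $u$ plus a function of $v$. As $c_\theta>0$, this means $8\lambda=2\theta$.
\end{proof}

Kendall's $\tau$ of the Frank copula is given by the following classical formula~\cite{genest}, which is also rederived in Section~3:
\begin{equation}\label{eq:debye}
\tau(c_\theta)=1-\frac4\theta\left[1-\frac1\theta\int_0^\theta\frac{t}{e^t-1}\dd t\right]\quad(\theta\ne0),\qquad\tau(c_0)=0.
\end{equation}
It shows that Theorem~\ref{thm:main} covers every feasible value of the constraint.\footnote{No density has $\tau(p)=\pm1$. By the Lebesgue density theorem, $\{p>0\}$ fills more than three quarters of some axis-parallel square. All four quarters of that square then have positive mass, so concordant and discordant pairs both have positive probability.}

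\begin{corollary}
For each $\tau\in(-1,1)$ there is exactly one $\theta$ for which \eqref{eq:debye} equals $\tau$, and MICK with parameter $\tau$ is $C_\theta$.
\end{corollary}
\begin{proof}
The function \eqref{eq:debye} is continuous on $\mathbb{R}$ and tends to $\pm1$ as $\theta\to\pm\infty$, so a solution $\theta$ exists. By Theorem~\ref{thm:main}, every solution gives the unique minimizer of \eqref{eq:mick}. That density determines $\theta$, because $c_\theta(1,0)/c_\theta(0,0)=e^{-\theta}$.
\end{proof}

\section{Analytical confirmation}

We confirm that the result agrees with three known facts. None of them was used in the proof of Theorem~\ref{thm:main}. Let $\theta\ne0$.

First, we evaluate the minimum $k(\theta)$. Direct integration gives
$$\int_0^1h(u,t)\dd t=\frac{\theta u}{e^{\theta u}-1}-1=u\,\frac{\mathrm{d}}{\mathrm{d}u}\log\frac{a(u)}u.$$
Integrating by parts in $u$, we obtain
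\begin{equation}\label{eq:k}
k(\theta)=-\frac\theta4-\int_0^1\log\frac{1-e^{-\theta u}}{\theta u}\dd u.
\end{equation}
The integral in \eqref{eq:k} is the pressure of the Mallows model. So the minimum of $I(p)+\theta(1-\tau(p))/4$ is minus the pressure, in agreement with \cite{starr,sw}.

Second, \eqref{eq:main} gives $k(\eta)+\frac\eta4\tau(c_\theta)\le I(c_\theta)$ for every $\eta$, with equality at $\eta=\theta$. Hence $\tau(c_\theta)=-4k'(\theta)$, and \eqref{eq:k} yields
$$\tau(c_\theta)=1+4\int_0^1\left(\frac{u}{e^{\theta u}-1}-\frac1\theta\right)\mathrm{d}u.$$
This is \eqref{eq:debye}.

Third, \eqref{eq:density} shows that $c_\theta$ solves the Liouville equation $\partial_u\partial_v\log p=2\theta p$. The converse, which is Lemma~3 of \cite{ss24}, can also be reached through \eqref{eq:frank}. Let $p$ be a positive $C^2$ copula density solving the equation. Integrating in $v$ gives $\partial_up=(g(u)+2\theta P_u)\,p$ for some function $g$. A second integration in $v$ gives
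$$P_{uu}=g(u)P_u+\theta P_u^2.$$
At $v=1$ we have $P_u=1$ and $P_{uu}=0$, so $g=-\theta$. Therefore $\partial_u\bigl[e^{\theta(u-P)}P_u\bigr]=0$, that is, $\partial_ua(P)=b(v)a'(u)$ for some function $b$. The boundary values $P(0,v)=0$ and $P(1,v)=v$ now give $a(P)=a(u)a(v)/a(1)$.

\section{Conclusion}

The identification of MICK with the Frank copula reduces to the single identity in \eqref{eq:main}. The identity also measures the loss from any other choice: a copula density $p$ with the same Kendall's $\tau$ as $c_\theta$ satisfies $I(p)-I(c_\theta)=\iint p\log(p/q)$.

The proof needs no prior existence of a minimizer, no first variation, no theory of the Liouville equation and no large deviations. It also avoids the passage to insertion measures and back in \cite{kkrw}. That argument could itself be recast on the unit square as an application of Gibbs' inequality, with comparison density $\theta e^{\theta P}P_v/(e^{\theta u}-1)$. However, this density can vanish or be unbounded, its logarithm produces singular integrals, and the equality case leaves the equation $P_u=(e^{\theta P}-1)/(e^{\theta u}-1)$, singular at $u=0$, to be solved. The density \eqref{eq:q} has a bounded logarithm for every $p$, and its equality case is just the definition of the Frank copula differentiated twice.

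We used the bivariate setting when integrating $p$ along one coordinate to obtain a first derivative of $P$. We do not know whether a similar comparison density exists in higher dimensions.

\end{document}
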